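# A Short Proof of the Loss Bound for Self-Bounded Prediction Suffix Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction suffix trees with approximate matching (aPST) predict the next symbol of a sequence from all strings within Hamming distance $\epsilon$ of its suffixes. Kim & Walder (2018) state loss bounds for an unbounded and a self-bounded algorithm that learn such trees online. We analyse both with one sum of squares and one generating function. This proves the unbounded theorem for every $\epsilon$, and a slightly stronger form of the self-bounded theorem for $\epsilon\le1$. For every $\epsilon\ge2$ we show that the self-bounded theorem is false as printed, because its depth rule omits a factor. With that factor restored, the same proof gives the claimed bound, with the claimed constants, for every $\epsilon$.

## 1. Introduction

A prediction suffix tree (PST) forecasts a sequence from a context whose length depends on the recent symbols (Ron et al., 1996). Dekel et al. (2005) learn a PST online, deepening it only as losses accumulate while competing with trees of any depth. Kim & Walder (2018), hereafter KW, extend this method to approximate matches and Poisson weights on suffix length. Their main result is the loss bound for the self-bounded learner (KW, Theorem 4), which builds on a bound for the unbounded learner (KW, Theorem 1).

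Their analysis tracks two potentials round by round. It estimates the weights through two lemmas and two corollaries on incomplete gamma functions. It then reopens the potential argument to handle bounded depth, and invokes a Poisson tail inequality.

In this paper, we expand a single sum of squares after the last round, which treats both learners at once. Every estimate on the weights comes from one generating function, evaluated at two points. The only tools are the Cauchy–Schwarz inequality and the exponential series.

The generating function also exposes a missing factor $(d/\lambda)^{\epsilon-1}$ in the depth rule when $\epsilon\ge2$. For those radii the printed theorem is false, even with larger constants. We therefore prove it for the printed algorithm at exactly the radii where it is true, and for the corrected algorithm at all radii. The two algorithms coincide when $\epsilon\le1$.

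Section 2 sets up the model. Sections 3 and 4 prove the two loss bounds, using one lemma proved in Appendix A. Section 5 gives the counterexample, on which these proofs do not depend. Section 6 discusses earlier work.

## 2. Background

Let $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^n$ satisfy $\|\mathbf x_t\|\le1$, and let $y_1,\dots,y_T\in\{-1,+1\}$. Fix $\lambda>0$, $\xi\in(0,1)$ and an integer radius $\epsilon\ge0$. With $q=1-\xi$, the weights and constants of KW are

$$
\omega(i,k)^2=q^k\,\frac{e^{-\lambda}\lambda^i}{i!},\qquad
\bar\Gamma=\frac{\Gamma(1+\epsilon,\lambda)}{\Gamma(1+\epsilon)}=e^{-\lambda}\sum_{k=0}^{\epsilon}\frac{\lambda^k}{k!},\qquad
\gamma=\min\{e^{q\lambda}-e^{-\lambda},\,e^\lambda\bar\Gamma\}.
$$

For a binary string $\mathbf s$, set $\psi_t(\mathbf s)=\omega(i,k)>0$ if $\mathbf s$ has length $i\in\{1,\dots,t-1\}$ and Hamming distance $k\le\epsilon$ from $y_{t-i}\cdots y_{t-1}$. Otherwise set $\psi_t(\mathbf s)=0$. Write $\psi_t=\psi_t^{\le d}+\psi_t^{>d}$ for its parts on strings of length at most $d$ and greater than $d$.

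A hypothesis consists of a vector $\mathbf w\in\mathbb R^n$ and a suffix tree with a square-summable score function $g$. We extend $g$ by zero outside the tree and regard $\theta=(\mathbf w,g)$ as one vector. Its prediction on round $t$ is $\langle\theta,(\mathbf x_t,\psi_t)\rangle$, and its hinge loss is

$$
\max\{0,\;1-y_t\langle\theta,(\mathbf x_t,\psi_t)\rangle\}.
$$

Both learners start from $\theta_1=0$. Let $\ell_t$ be the loss of $\theta_t=(\mathbf w_t,g_t)$. On an *active* round the learner chooses a depth $d_t\ge d_{t-1}$, where $d_0=0$, and updates

$$
\theta_{t+1}=\theta_t+\tau_t\mathbf z_t,\qquad
\mathbf z_t=y_t\big(\mathbf x_t,\psi_t^{\le d_t}\big),\qquad
\tau_t=\frac{\ell_t}{\|\mathbf x_t\|^2+2+\gamma}. \tag{1}
$$

On other rounds $\tau_t=0$ and nothing changes. Every string that receives a score becomes a node of the tree. This is the update in lines 12–13 of KW's Algorithm 1 and lines 18–19 of their Algorithm 2. We do not treat the computational shortcut of their Section 5.2, which stores only observed suffixes.

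Throughout, $\theta^\star=(\mathbf w^\star,g^\star)$ is an arbitrary hypothesis with losses $\ell_t^\star$, and

$$
G=\|g^\star\|,\qquad
B=\Big(\|\mathbf w^\star\|^2+\frac12\sum_{t=1}^T(\ell_t^\star)^2\Big)^{1/2},\qquad
L=\sum_{t=1}^T\tau_t\ell_t .
$$

It suffices to bound $L$, since the choice of $\tau_t$ gives

$$
\sum_{t\text{ active}}\ell_t^2\le(3+\gamma)L. \tag{2}
$$

## 3. Unbounded aPST

In the unbounded algorithm every round is active and $d_t=t-1$.

**Theorem 1** (unbounded aPST; KW, Theorem 1). *For every $\epsilon\ge0$, the unbounded algorithm satisfies*

$$
\sum_{t=1}^T\ell_t^2\le(3+\gamma)\Big(\|\mathbf w^\star\|^2+\|g^\star\|^2+\frac12\sum_{t=1}^T(\ell_t^\star)^2\Big).
$$

*Proof.* Consider any learner of the form (1), and put $\rho_t=\|\psi_t^{>d_t}\|$. Whenever $\tau_t>0$,

$$
\langle\theta_t,\mathbf z_t\rangle=1-\ell_t,\qquad
\langle\theta^\star,\mathbf z_t\rangle+\ell_t^\star\ge1-G\rho_t,\qquad
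\tau_t(\|\mathbf z_t\|^2+2)\le\ell_t. \tag{3}
$$

The first relation holds because $\ell_t>0$ and $g_t$ vanishes on strings longer than $d_t$. The second holds because removing $\psi_t^{>d_t}$ changes the prediction of $\theta^\star$ by at most $G\rho_t$, by Cauchy–Schwarz. The third follows from $\|\psi_t\|^2\le\gamma$ (Lemma 2 below).

Since $\theta_t=\sum_{j<t}\tau_j\mathbf z_j$, expanding the squares gives

$$
\begin{aligned}
0&\le\Big\|\theta^\star-\sum_t\tau_t\mathbf z_t\Big\|^2+\frac12\sum_t(\ell_t^\star-2\tau_t)^2\\
&=G^2+B^2+\sum_t\tau_t\Big[2\langle\theta_t,\mathbf z_t\rangle-2\big(\langle\theta^\star,\mathbf z_t\rangle+\ell_t^\star\big)+\tau_t\big(\|\mathbf z_t\|^2+2\big)\Big].
\end{aligned}
$$

By (3), the bracket is at most $2G\rho_t-\ell_t$ when $\tau_t>0$. Hence

$$
L\le G^2+B^2+G\sum_t2\tau_t\rho_t. \tag{4}
$$

For the unbounded algorithm every $\rho_t$ is zero, and (2) finishes the proof. □

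The next lemma contains the norm bound used above and the tail bound needed in Section 4.

**Lemma 2.** *For every $t$ and every integer $d\ge\lambda$,*

$$
\|\psi_t\|^2\le\gamma,\qquad
\|\psi_t^{>d}\|^2\le\bar\Gamma\Big(\frac{e\lambda}{d}\Big)^d\Big(\frac d\lambda\Big)^{\epsilon-1}.
$$

Appendix A derives both from one generating function.

## 4. Self-Bounded aPST

The self-bounded algorithm keeps a number $P_t$, with $P_0=0$, and uses a positive function $u(d)$ that tends to zero. Round $t$ is active when $\ell_t>1/2$. On such a round, $d_t$ is the least integer $d\ge\max\{\lceil\lambda+\epsilon\rceil,d_{t-1}\}$ with

$$
\Big(P_{t-1}+2\tau_t\sqrt{u(d)}\Big)^2\le P_{t-1}^2+\tau_t\ell_t. \tag{5}
$$

Such a $d$ exists because $u(d)\to0$. On every round, $P_t=P_{t-1}+2\tau_t\sqrt{u(d_t)}$.

Condition (5) is a rearrangement of the exit condition of the loop in KW's Algorithm 2. Their *printed* algorithm uses $u=u_0$, and the *corrected* algorithm uses $u=u_1$, where

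$$
u_0(d)=\bar\Gamma\Big(\frac{e\lambda}{d}\Big)^d,\qquad
u_1(d)=u_0(d)\Big(\frac d\lambda\Big)^{\max\{\epsilon-1,\,0\}}.
$$

**Theorem 3** (self-bounded aPST). *The corrected algorithm for every $\epsilon\ge0$, and hence the printed algorithm for $\epsilon\le1$, satisfies*

$$
\sum_{t:\ell_t>1/2}\ell_t^2\le(3+\gamma)\bigg(\frac{1+\sqrt5}{2}\|g^\star\|+\Big(\|\mathbf w^\star\|^2+\frac12\sum_{t=1}^T(\ell_t^\star)^2\Big)^{1/2}\bigg)^2 .
$$

*Proof.* Rule (5) says $P_t^2-P_{t-1}^2\le\tau_t\ell_t$, so $P_T^2\le L$. Lemma 2 gives $\rho_t^2\le u_1(d_t)$, and therefore $\sum_t2\tau_t\rho_t\le P_T\le\sqrt L$. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi-1/\varphi=1$. By (4),

$$
\big(\sqrt L-\varphi G\big)\big(\sqrt L+G/\varphi\big)=L-G\sqrt L-G^2\le B^2.
$$

The two factors cannot both exceed $B$, and the first is the smaller. Thus $\sqrt L\le\varphi G+B$, and (2) finishes the proof. □

The bound in KW's Theorem 4 follows, since $B\le\|\mathbf w^\star\|+\big(\frac12\sum_t(\ell_t^\star)^2\big)^{1/2}$. For larger radii, the printed algorithm retains a guarantee that depends on its final depth.

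**Corollary 3.1.** *For $\epsilon\ge2$, the printed algorithm satisfies the bound of Theorem 3 with $(1+\sqrt5)/2$ replaced by $(\kappa+\sqrt{\kappa^2+4})/2$, where $\kappa=(d_T/\lambda)^{(\epsilon-1)/2}$.*

*Proof.* Lemma 2 gives $\rho_t^2\le\kappa^2u_0(d_t)$, so $\sum_t2\tau_t\rho_t\le\kappa\sqrt L$. Factor as above, using the positive solution of $\varphi-1/\varphi=\kappa$. □

## 5. A Synthetic Counterexample

The error in KW lies in the display following their Eq. 19. For strings at distance $k$, the sum over lengths greater than $d$ is a Poisson tail starting at $d+1-k$. They apply the estimate for a tail starting at $d$, which is justified only when $k\le1$. The following proposition shows that no other argument can close this gap.

**Proposition 4.** *Fix $\lambda>0$, $\xi\in(0,1)$ and $\epsilon\ge2$. For every $C>0$ there are finite streams, and a hypothesis with a finite tree and zero loss on every round, for which the printed algorithm has*

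$$
\sum_{t:\ell_t>1/2}\ell_t^2>C\big(\|\mathbf w^\star\|^2+\|g^\star\|^2\big).
$$

Taking $C=(3+\gamma)(1+\varphi^2)$ with $\varphi=(1+\sqrt5)/2$ contradicts KW's Theorem 4, by Cauchy–Schwarz.

The full proof is in Appendix B. It repeats a motif containing two contexts that have opposite labels and first differ at depth $d+1$. The learner pays at least a constant times $1/u_0(d)$ to reach that depth. A perfect hypothesis has squared norm only $O(d^{3/2-\epsilon}/u_0(d))$. The appendix also shows that the correction keeps the tree shallow.

## 6. Related Work

The closest earlier proof is that of Dekel et al. (2005) for exact matching, which KW follow. The threshold $1/2$, the budget $P_t$, the invariant $P_T^2\le L$ and the golden-ratio form of the bound come from there. Dekel et al. (2009) treat context trees as vectors in a Hilbert space, and truncation as a perturbation of the update. We borrow both views. Their theorem counts the mistakes of a Perceptron with exact matching, so it does not give the squared-loss bounds above. Karampatziakis & Kozen (2009) give a self-bounded version of Winnow, and Sutskever (2009) analyses budget Perceptrons through inexact gradients.

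The step size in (1) is of the passive-aggressive type studied by Crammer et al. (2006). Our sum of squares collects the algebra of the usual potential argument into one identity, and its ingredients are classical. Expanding the norm of the accumulated updates goes back to Novikoff (1962), and absorbing the competitor's loss in one extra coordinate per round appears in Freund & Schapire (1999). The inequality can also be read as weak duality in the sense of Shalev-Shwartz & Singer (2007). The tail bound in Lemma 2 uses the method of Chernoff (1952), applied to all matching strings together.

What is added here is the joint short derivation, the single source for all the weight estimates, and the correction with its counterexample. We know of no earlier report of the error.

## 7. Conclusion

Both aPST loss bounds follow from inequality (4) and one generating function. The self-bounded theorem of KW holds as printed exactly when $\epsilon\le1$, and holds for every radius once the depth rule includes the missing factor. For the printed rule with $\epsilon\ge2$, we have not determined the sharp dependence of the bound on depth.

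# Appendix

## A. Proof of Lemma 2

*Proof.* Exactly $\binom ik$ binary strings lie at distance $k$ from a given string of length $i$. So for $v\ge1$,

$$
e^{-\lambda}+\sum_{\mathbf s}\psi_t(\mathbf s)^2v^{|\mathbf s|}
\le\sum_{k=0}^{\epsilon}\sum_{i\ge k}\binom ik q^k\frac{e^{-\lambda}(\lambda v)^i}{i!}
=e^{\lambda(v-1)}\sum_{k=0}^{\epsilon}\frac{(q\lambda v)^k}{k!}.
$$

The term $e^{-\lambda}$ on the left accounts for $i=k=0$, and the equality is the exponential series in $i-k$.

At $v=1$ the right side is at most both $e^{q\lambda}$ and $e^\lambda\bar\Gamma$, which proves the first bound. At $v=d/\lambda$ the right side is at most $e^dv^\epsilon\bar\Gamma$ and the left side is at least $v^{d+1}\|\psi_t^{>d}\|^2$, which proves the second. □

## B. Proof of Proposition 4

*Proof.* Fix an integer $d\ge\lceil\lambda+\epsilon\rceil$. Let the output stream repeat the motif consisting of one $-1$ followed by $d+1$ copies of $+1$. For each $j\ge1$, call the following two rounds a *pair*:

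- round $j(d+2)$, which has label $+1$ and is preceded by the string $(-)(+)^d$;
- round $j(d+2)+1$, which has label $-1$ and is preceded by the string $(+)^{d+1}$.

The inputs are scalars, with $x_t=0$ on paired rounds and $x_t=y_t$ on all others.

*The learner.* We claim that for either choice of $u$ there is a $T$ with

$$
M:=\sum_{t\le T:\ \ell_t>1/2}\ell_t^2>\frac1{32\,u(d)}. \tag{6}
$$

Suppose first that the depth never exceeds $d$. If both rounds of a pair were inactive, the learner would make the same prediction on both, and the two losses would sum to at least $2$. This is impossible. So every pair contains an active round, and $M\to\infty$ as $T\to\infty$.

Otherwise let $T$ be the first round with $d_T>d$. This round is active, and $d$ fails (5) on it. Since $P_{T-1}^2+\tau_T\ell_T\le L$,

$$
2\tau_T\sqrt{u(d)}>\sqrt{P_{T-1}^2+\tau_T\ell_T}-P_{T-1}
=\frac{\tau_T\ell_T}{\sqrt{P_{T-1}^2+\tau_T\ell_T}+P_{T-1}}
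>\frac{\tau_T}{4\sqrt L}.
$$

Hence $L>1/(64u(d))$. As $\tau_t\le\ell_t/2$, we have $M\ge2L$, and (6) follows.

*The competitor.* Let $\mathbf a$ and $\mathbf b$ be the parts of $\psi_t$ on strings of length $d+1$ in the first and second rounds of a pair. They do not depend on the pair. They have equal norms, because flipping the first symbol of every string exchanges them.

Put $\delta=\|\mathbf a-\mathbf b\|$. There are $\binom d\epsilon$ strings of length $d+1$ that begin with a minus sign and contain exactly $\epsilon$ further minus signs. On each of them $\mathbf a$ equals $\omega(d+1,\epsilon)$ and $\mathbf b$ vanishes. By Stirling's formula, there is a $c>0$ independent of $d$ such that, for large $d$,

$$
\delta^2\ge\binom d\epsilon q^\epsilon\frac{e^{-\lambda}\lambda^{d+1}}{(d+1)!}\ge c\,d^{\epsilon-3/2}\,u_0(d). \tag{7}
$$

On the complete tree of depth $d+1$, define

$$
g^\star=\frac{2(\mathbf a-\mathbf b)}{\delta^2},\qquad G=\|g^\star\|=\frac2\delta,\qquad w^\star=1+\sqrt\gamma\,G.
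$$

Then $\langle g^\star,\mathbf a\rangle=1$ and $\langle g^\star,\mathbf b\rangle=-1$, so the loss is zero on paired rounds. On every other round, Lemma 2 shows that the margin is at least $w^\star-\sqrt\gamma\,G=1$, so the loss is again zero. Also $1=\langle g^\star,\mathbf a\rangle\le\sqrt\gamma\,G$, which gives $(w^\star)^2+G^2\le4(1+4\gamma)/\delta^2$.

Combining this with (6) for $u=u_0$ and with (7),

$$
\frac{M}{(w^\star)^2+G^2}\ge\frac{c\,d^{\epsilon-3/2}}{128(1+4\gamma)}.
$$

For $\epsilon\ge2$ the right side exceeds $C$ once $d$ is large. □

*Remark.* The second case in the proof of (6) applies to arbitrary streams. It gives $M>1/(32u(d_T-1))$ whenever $d_T>\lceil\lambda+\epsilon\rceil$. For fixed parameters, both $u_0$ and $u_1$ satisfy $\log(1/u(d))\sim d\log d$. The printed and corrected algorithms therefore obey the same depth bound, $d_T\le(1+o(1))\log M/\log\log M$ as $M\to\infty$.
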